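\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}

\title{A short hardness proof for promise correlation clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De-duplication asks us to group the records of a database by the entity they describe. Kushagra, Ben-David and Ilyas modelled it as promise correlation clustering, where clusters have size at most $M$ and the similarity graph is promised to be close to the optimal clustering. They proved that the problem is NP-Hard for every $M \ge 3$ and that, under the Exponential Time Hypothesis, a polynomial time algorithm needs $\Omega(n)$ same-cluster queries on $n$ records.

We prove both statements by one direct reduction from satisfiability, in place of their chain of three. It uses a cycle for each variable and a clique for each occurrence of a literal. The same construction shows that $n^{1-\epsilon}$ queries do not suffice unless $P = NP$.
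\end{abstract}

\section{Introduction}
A database often holds several records of one entity. A similarity measure suggests which pairs are duplicates, and correlation clustering looks for the partition that contradicts the fewest suggestions. Two things might make this easy in practice. The suggestions are mostly right, and a human expert can settle a few doubtful pairs.

The main result of \cite{kbi} is that the problem stays hard in spite of both. Its proof passes from 3-SAT to three-dimensional matching, then to exact cover by $3$-sets, and then replaces each $3$-set by a gadget made of $M$ chains of cliques.

We go from a formula to a graph in one step. The graph consists of even cycles and of cliques on $M-2$ vertices, and each of its $M$-cliques is one of these small cliques together with one cycle edge. A partition into $M$-cliques therefore selects a perfect matching of each cycle, which is a truth assignment. Adding isolated $M$-cliques secures the promise. The only outside result we use is the NP-Hardness of 3-SAT.

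\subsection{Related Work}
Correlation clustering is due to \cite{bbc} and same-cluster queries to \cite{akb}. The closest work is \cite{kbi}, from which we keep two ideas. A partition into $M$-cliques is optimal whenever one exists. Also, a clause can be encoded in linear size by one part that demands a true literal and further parts that absorb the other literals. Encoding a variable by an even cycle goes back to the textbook reduction to three-dimensional matching \cite{gj}. Our change is to let the clause parts consume the cycle edges themselves, with no intermediate elements. The permitted groups are then already the $M$-cliques of a graph, so the local replacement step disappears. That partition into $M$-cliques is NP-Hard is classical \cite{kh}; we do not rely on it.

For correlation clustering without a promise, linear size reductions from 3-SAT were given by \cite{ku} and \cite{fkppv}. The first of these attaches a clause vertex to one cycle edge per literal, exactly as we attach the clique $H_1$ below. Its optimal clusterings mix edges with triangles, and its analysis needs an exchange argument against clusters that are not cliques, followed by a tight count of edits. In our graph all optimal clusters have the largest permitted size, and one degree bound replaces both steps. Those two reductions need no limit on the cluster size, whereas ours, like that of \cite{kbi}, uses the limit.

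Turning a time lower bound into a query lower bound by trying all oracle answers is standard \cite{akb,abj,kbi,ss}. Preprints of October 2026 by OpenAI and by Anthropic report that the Exponential Time Hypothesis (ETH) is false; see \cite[Theorem 1.2]{fs}. We make no use of them. We state the query bound as an unconditional implication for 3-SAT, and we add a bound that assumes only $P \neq NP$.

\subsection{Outline}
Section \ref{sec:prelim} fixes notation and Section \ref{sec:pcc} defines the problem. Section \ref{sec:np} gives the reduction, and Section \ref{sec:oracle} deduces the query bound. This completes the proof of the hardness result of \cite{kbi}; their algorithm for restricted classes of clusterings is a separate matter that we do not treat. The appendix proves the additional bound.

\section{Preliminaries}
\label{sec:prelim}
Let $G = (X, E)$ be a graph with $n = |X|$ vertices. A clustering is a partition of $X$.

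\begin{definition}[Correlation loss \cite{bbc}]
The loss $L(C)$ of a clustering $C$ is the number of edges between different clusters plus the number of non-adjacent pairs inside clusters.
\end{definition}

\begin{definition}[Informative graph \cite{kbi}]
$G$ is $(\alpha, \beta)$-informative for a clustering $C^*$ if at most an $\alpha$ fraction of the same-cluster pairs are non-adjacent, and at least a $\beta$ fraction of the edges lie inside clusters.
\end{definition}

\begin{definition}[Same-cluster oracle \cite{akb}]
A $C^*$-oracle tells, for any two vertices, whether they share a cluster of $C^*$.
\end{definition}

\section{Promise Correlation Clustering}
\label{sec:pcc}

\begin{definition}[Promise correlation clustering (PCC) \cite{kbi}]
Fix constants $M$, $\alpha$ and $\beta$. A clustering is optimal if it minimizes $L$ among the clusterings whose clusters have at most $M$ vertices. The input is a graph promised to be $(\alpha, \beta)$-informative for its optimal clustering, and the task is to find that clustering.
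\end{definition}

When there are ties, we ask as little of the algorithm as possible. It has to succeed only if the promise holds for every optimal clustering, and it may return any of them. Its oracle, if it has one, answers according to an arbitrary optimal clustering. Our lower bounds therefore hold under the more demanding conventions too. Algorithms are deterministic. As usual, an algorithm is stopped when its budget of time or queries runs out, so these budgets hold for all inputs and all sequences of answers.

\subsection{PCC is NP-Hard}
\label{sec:np}

\begin{theorem}
\label{thm:np}
Let $M \ge 3$, $\alpha = 0$ and $0 < \beta < 1$. Then PCC is NP-Hard.
\end{theorem}

\noindent The statement in \cite{kbi} is the case $\beta = \frac12$. Call a partition of $X$ into $M$-cliques a \emph{tiling}.

\begin{lem}
\label{lem:tiling}
If $G$ has a tiling, then its optimal clusterings are exactly its tilings.
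\end{lem}
\begin{proof}
If clusters have size at most $M$, each vertex has at most $M-1$ neighbours in its own cluster. Hence $L(C) \ge |E| - (M-1)n/2$, with equality exactly when every cluster is an $M$-clique.
\end{proof}

Call a CNF formula \emph{normal} if no variable occurs twice in one clause and every variable occurs at least twice in all. To make a formula normal, delete repeated literals and tautological clauses, and then write each clause twice. Given a normal formula $\phi$ with non-empty clauses and $\ell$ occurrences of literals, we build a graph $G_\phi$ in three steps (Fig.~\ref{fig:clause}).

\begin{description}
\item[Rings.] For a variable $x$ with $d$ occurrences, take a cycle of length $2d \ge 4$, the \emph{ring} of $x$. Label its edges alternately $x$ and $\neg x$. Divide the edges into $d$ paths of two edges each, and give one path to each occurrence of the variable.

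\item[Hubs.] For a clause $z_1 \vee \dots \vee z_k$, let $P_i$ be the path of the occurrence $z_i$, and let $e_i$ be the edge of $P_i$ labelled $z_i$. Add $k$ new cliques $H_1, \ldots, H_k$ of size $M-2$, and call $H_i$ the \emph{hub} of $z_i$. Join all of $H_1$ to both ends of each of $e_1, \ldots, e_k$. For $i \ge 2$, join all of $H_i$ to all vertices of $P_1$ and $P_i$.

\item[Padding.] Add $b\ell$ isolated $M$-cliques, where $b = \lceil 8/(1-\beta) \rceil$.
\end{description}
The graph has $n = (b+1)M\ell$ vertices. An even cycle has exactly two perfect matchings. So the perfect matchings of the rings correspond to the truth assignments, where an assignment selects its \emph{true edges}, those whose labels it makes true.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
  \foreach \x in {0,1,2,4,5,6,8,9,10}
    \node[circle,fill=black,inner sep=1.8pt] (v\x) at (\x,0) {};
  \node[circle,draw] (h1) at (5,1.8) {$H_1$};
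  \node[circle,draw] (h2) at (3,-1.8) {$H_2$};
  \node[circle,draw] (h3) at (7,-1.8) {$H_3$};
  \foreach \x in {0,1,4,5,8,9} \draw[blue] (h1) -- (v\x);
  \foreach \x in {0,1,2,4,5,6} \draw[gray] (h2) -- (v\x);
  \foreach \x in {4,5,6,8,9,10} \draw[gray] (h3) -- (v\x);
  \draw[line width=2pt] (v0) -- (v1) (v4) -- (v5) (v8) -- (v9);
  \draw (v1) -- (v2) (v5) -- (v6) (v9) -- (v10);
  \node at (-0.5,0) {$P_2$};
  \node at (3.5,0) {$P_1$};
  \node at (10.5,0) {$P_3$};
\end{tikzpicture}
\caption{The hubs of a clause $z_1 \vee z_2 \vee z_3$. The paths lie on three different rings, and the thick edge of $P_i$ is $e_i$. When $M = 3$, each hub is a single vertex.}
\label{fig:clause}
\end{figure}

\begin{lem}
\label{lem:main}
$G_\phi$ has a tiling if and only if $\phi$ is satisfiable. Moreover, $G_\phi$ is $(0, \beta)$-informative for every tiling.
\end{lem}
\begin{proof}
Take a satisfying assignment. Its true edges partition the ring vertices, and each path contains exactly one of them. In each clause, choose a true literal $z_j$. Pair each $H_i$ with the true edge of $P_i$, and then, if $j \neq 1$, let $H_1$ and $H_j$ swap edges. Now $H_1$ holds $e_j$, and every other $H_i$ holds an edge of $P_1$ or $P_i$. So each hub forms an $M$-clique with its edge, and together with the padding we have a tiling.

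Conversely, take a tiling. There are no edges between different hubs, and the rings contain no triangle. So each $M$-clique outside the padding consists of one whole hub and one ring edge. The ring edges used by the tiling form a perfect matching of the rings, and hence are the true edges of an assignment. In any clause, $e_1, \ldots, e_k$ lie on different rings, so they are the only ring edges with both ends joined to $H_1$. One of them is therefore true, and the clause is satisfied.

Finally, the clusters of a tiling are cliques, which gives $\alpha = 0$. A tiling can cut only the $2\ell$ ring edges and the edges between hubs and rings, of which there are at most $(2+6)(M-2)\ell$. These are at most $8M\ell$ edges, while the padding alone has at least $bM\ell$. So the fraction of edges cut is at most $8/b \le 1-\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
Let $A$ be a polynomial time algorithm for PCC. Given a 3-CNF formula $\phi$, make it normal, run $A$ on $G_\phi$, and accept if the output is a tiling. If $\phi$ is satisfiable, the two lemmas show that all optimal clusterings are tilings and satisfy the promise, so we accept. Otherwise there is no tiling, so we reject whatever $A$ does.
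\end{proof}

\subsection{Hardness of PCC with same-cluster queries}
\label{sec:oracle}
We take ETH in the form used in \cite{kbi}: 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$.

\begin{theorem}
\label{thm:eth}
Let $M \ge 3$, $\alpha = 0$ and $0 < \beta < 1$, and put $a = 6(b+1)M$. Suppose a polynomial time algorithm solves PCC with at most $q(n)$ queries on graphs with at most $n$ vertices. Then 3-SAT can be decided in time $2^{q(am)} m^{O(1)}$. In particular, under ETH the algorithm needs $\Omega(n)$ queries, in the sense that $q(n) = o(n)$ is impossible.
\end{theorem}
\begin{proof}
A 3-CNF formula with $m$ clauses has a normal form $\phi$ with $\ell \le 6m$, so $G_\phi$ has at most $am$ vertices. Run the algorithm on $G_\phi$, following both answers at every query. This gives at most $2^{q(am)}$ runs, each of polynomial length. Accept if one of them outputs a tiling. If $\phi$ is satisfiable, the run whose answers come from a fixed tiling does so, by Lemmas \ref{lem:tiling} and \ref{lem:main}. Otherwise no tiling exists.
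\end{proof}

If ETH is read as excluding time $O(2^{\delta m})$ for some fixed $\delta > 0$, the theorem excludes $cn$ queries for every $c < \delta/a$. A slightly weaker bound holds without ETH.

\begin{theorem}
\label{thm:pnp}
Let $M \ge 3$, $\alpha = 0$ and $0 < \beta, \epsilon < 1$. Unless $P = NP$, no polynomial time algorithm solves PCC with at most $n^{1-\epsilon}$ queries.
\end{theorem}

\noindent The proof is in the appendix, and nothing above depends on it.

\section{Conclusion}
One graph, made of rings, hubs and padding, gives both the NP-Hardness of PCC and its linear query bound under ETH, for every $M \ge 3$ and every $\beta < 1$. It also rules out $n^{1-\epsilon}$ queries if $P \neq NP$. We do not know whether $P \neq NP$ alone rules out $o(n)$ queries.

\appendix
\section{Hardness with same-cluster queries without ETH}
We use the standard adversary for a disjunction. The solution is hidden in one of many copies of the formula, and every query is answered as if it were hidden elsewhere.

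\begin{proof}[Proof of Theorem \ref{thm:pnp}]
Let $A$ be such an algorithm, and let $\phi$ be a normal formula with $\ell$ occurrences. Take copies $\phi_1, \ldots, \phi_r$ of $\phi$ on disjoint sets of variables, and new variables $y_0, \ldots, y_r$. Put
\[
\Phi = (\neg y_0) \wedge (y_0 \vee y_1 \vee \dots \vee y_r) \wedge \bigwedge_{j=1}^{r} \ \bigwedge_{c \in \phi_j} (\neg y_j \vee c).
\]
This formula is normal, and it is satisfiable if and only if $\phi$ is. The graph $G_\Phi$ has $n = O(r\ell)$ vertices, so we can choose $r = O(\ell^{1/\epsilon})$ with $2n^{1-\epsilon} < r$. For $1 \le j \le r$, let $X_j$ consist of the rings of $y_j$ and of the variables of $\phi_j$, together with the hubs of all occurrences of these variables. These $r$ vertex sets are disjoint.

We compute a clustering $D$ as follows. Set all variables to false, put each hub in a cluster with the true edge of its own path, and keep the padding cliques as clusters. Then split one cluster in two, separating the first hub $H$ of the clause $y_0 \vee \dots \vee y_r$ from its edge $g$. Run $A$ on $G_\Phi$, answer its queries according to $D$, and accept if it outputs a tiling. This takes polynomial time, and it never accepts an unsatisfiable $\phi$.

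Suppose $\phi$ is satisfiable. The queries involve fewer than $r$ vertices, so they all avoid some $X_j$. Set $y_j$ to true, satisfy $\phi_j$, and set all other variables to false. Build a tiling $T$ from this assignment as in Lemma \ref{lem:main}. In doing so, choose $y_j$ in the clause $y_0 \vee \dots \vee y_r$, and choose the first literal in $(\neg y_0)$ and in the clauses of the other copies.

The clusters of $T$ that lie outside $X_j$ are clusters of $D$. Exactly two clusters of $T$ lie partly in $X_j$, and their parts outside $X_j$ are $H$ and $g$, which are also clusters of $D$. So $T$ and $D$ agree on every pair that avoids $X_j$. Our run is therefore the run of $A$ with the $T$-oracle, and by Lemmas \ref{lem:tiling} and \ref{lem:main} it outputs a tiling. Thus we have decided satisfiability in polynomial time.
\end{proof}

\end{document}
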